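# On the Limitations of Averaging over Sets of Unknown Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Summation in a latent space of dimension $M$ can represent every continuous function on sets of at most $M$ real numbers. Many models average instead, and so do not pass the size of the set to the decoder. We ask what this costs. For encoders that are smooth on some interval, as finite neural networks are, the least sufficient dimension is exactly $2M-2$. The lower bound already holds for the maximum, and it extends to softmax attention pooling. Continuity alone does not force this doubling: we construct a Lipschitz encoder that needs only $3M/2+O(\sqrt M)$ dimensions. If the possible sizes lie within $o(M)$ of $M$, a Lipschitz encoder needs only $M+o(M)$ dimensions. This is asymptotically optimal, and half of what smooth encoders need. As a consequence, averaging networks are universal approximators at latent dimensions where exact representation by such networks is impossible.

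## 1 Introduction

A standard model for a function on sets encodes each element, adds the encodings, and decodes the total (Zaheer et al., 2017). Wagstaff et al. (2019) proved that, for continuous maps and sets of $M$ scalars, the sum must be taken in at least $M$ dimensions. They also proved that the same $M$ dimensions handle all sets of size *at most* $M$. With summation, variable set size costs nothing.

Models intended for sets of varying size often normalise the sum. Neural processes (Garnelo et al., 2018) and attention pooling (Ilse et al., 2018) are examples. The simplest such model is the *mean-decomposition*

$$f(X)=\rho\Big(\frac1{|X|}\sum_{x\in X}\phi(x)\Big),\qquad \phi:[0,1]\to\mathbb R^N. \tag{1}$$

At a fixed size this is a rescaled sum. When the size varies, the inputs still have at most $M$ degrees of freedom, and the only extra unknown is an integer. One might therefore expect $N=M$ or $N=M+1$ to suffice. We show that the answer depends on the regularity of $\phi$.

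We make three contributions.

1. We determine the exact latent dimension for smooth encoders and every finite list of allowed sizes. It is $\max(M,2M')$, where $M>M'$ are the two largest sizes. Uncertainty about a single element therefore almost doubles the dimension.
2. We construct Lipschitz encoders that need fewer dimensions than any smooth encoder. For nearly equal sizes their dimension is asymptotically optimal.
3. We deduce that, for averaging networks, universal approximation and exact representation have different thresholds. For summation the two thresholds coincide (Wagstaff et al., 2022).

The table gives the least latent dimension in three cases. Its first row is known.

| Allowed sizes | Smooth encoders | Continuous encoders |
|---|---|---|
| $M$ | $M$ | $M$ |
| $M-1$ and $M$ | $2M-2$ | $M+O(M^{4/5}\log M)$ |
| $1,\dots,M$ | $2M-2$ | between $M$ and $3M/2+O(\sqrt M)$ |

Proofs not given in the main text are in the appendices.

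## 2 Preliminaries

### 2.1 Definitions

**Definition 2.1.** Fix a finite nonempty set $S$ of positive integers. Let $M$ be its largest element and $M'$ its second largest, with $M'=0$ if $|S|=1$. An *input* is a multiset $X$ in $[0,1]$ with $|X|\in S$. Its *empirical measure* is $\mu_X=|X|^{-1}\sum_{x\in X}\delta_x$.

**Definition 2.2.** A real function $f$ on inputs is *admissible* if it depends only on $\mu_X$ and is continuous on $[0,1]^m$ for each $m\in S$.

Every function of the form (1) with continuous $\phi$ and $\rho$ is admissible. So are the maximum, the median and the variance. Among sets without repeated elements, $\mu_X$ determines $X$.

**Definition 2.3.** A continuous encoder $\phi:[0,1]\to\mathbb R^N$ is *separating* if, for inputs $X$ and $Y$, the equality $\int\phi\,d\mu_X=\int\phi\,d\mu_Y$ implies $\mu_X=\mu_Y$.

A separating encoder represents every admissible function exactly, with a continuous decoder (Appendix A.1).

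**Definition 2.4.** An encoder $\phi:[0,1]\to\mathbb R^N$ is *somewhere smooth* if it is $C^N$ on some nonempty open interval.

Finite networks with the usual activation functions, including ReLU, are somewhere smooth (Appendix A.2).

**Notation 2.5.** For two inputs $X,Y$, write

$$g(t)=\mu_X([0,t])-\mu_Y([0,t]),\qquad \langle h\rangle=\int h\,d\mu_X-\int h\,d\mu_Y.$$

Then $|g|\le1$, and every Lipschitz $h$ satisfies

$$\langle h\rangle=-\int_0^1h'(t)g(t)\,dt. \tag{2}$$

Vectors carry the maximum norm. The number of *sign changes* of a function or finite sequence is the largest $k$ such that it takes nonzero values of alternating sign at $k+1$ increasing arguments. It is $0$ for the zero function.

### 2.2 Background Theorems

**Theorem 2.6 (Wagstaff et al., 2019; 2022).** *Every continuous permutation-invariant function of at most $M$ elements of $[0,1]$ has the form $\rho(\sum_{x\in X}\phi(x))$, with continuous maps and latent space $\mathbb R^M$. If $N<M$, some continuous permutation-invariant function on $[0,1]^M$ is not even a uniform limit of such functions with latent space $\mathbb R^N$.*

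We also use the classical method of counting sign changes (Karlin and Studden, 1966).

**Lemma 2.7.** *If $|X|=|Y|=m$, then $g$ has at most $m-1$ sign changes. If $|X|>|Y|=m'$, then $g$ has at most $2m'-1$ sign changes.*

*Proof.* Extend $g$ by zero outside $[0,1]$, and suppose that it is nonzero with $k$ sign changes.

In the first case, $mg$ is integer-valued and has total variation at most $2m$. It starts and ends at zero, so its total variation is at least $2k+2$.

In the second case, place a zero before and after $k+1$ alternating values of $g$. The resulting sequence has $k+2$ alternating rises and falls, and hence at least $\lfloor k/2\rfloor+1$ falls. Each fall needs its own point of $Y$. ∎

## 3 The Cost of Smoothness

Lemma 2.7 allows about twice as many sign changes for unequal sizes as for equal sizes. A smooth encoder has to spend a dimension on each of them.

**Theorem 3.1 (Smooth encoders).** *Let $N_S=\max(M,2M')$.*

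1. *The encoder $\phi(x)=(x,x^2,\dots,x^{N_S})$ is separating.*
2. *Let $N<N_S$, let $\phi:[0,1]\to\mathbb R^N$ be somewhere smooth, and let $\omega:[0,1]\to(0,\infty)$ be continuous. Then there are inputs $X,Y$, each without repeated elements, such that $\max X\ne\max Y$ and*

$$\frac{\sum_{x\in X}\omega(x)\phi(x)}{\sum_{x\in X}\omega(x)}=\frac{\sum_{y\in Y}\omega(y)\phi(y)}{\sum_{y\in Y}\omega(y)}.$$

The choice $\omega=1$ gives averaging. Taking $\omega$ to be the exponential of a continuous score gives softmax attention with one fixed query. In both cases no decoder, continuous or otherwise, can recover the maximum.

The obstruction is local. At a suitable point and a small scale, a smooth encoder resembles a list of monomials. The zeros of the Chebyshev polynomials of degrees $M$ and $M'$ have the same averages for all monomials of degree less than $2M'$, and this coincidence survives small perturbations.

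The bound of Wagstaff et al. (2019) uses only continuity, whereas this argument uses a Taylor expansion. The next section shows that the extra hypothesis cannot be dropped.

## 4 Function Representation Without Smoothness

We prove two results about Lipschitz encoders.

1. About $3M/2$ dimensions suffice for all sizes up to $M$.
2. About $M$ dimensions are necessary and sufficient for nearly equal sizes.

**Theorem 4.1 (All sizes).** *For $S=\{1,\dots,M\}$ there is a Lipschitz separating encoder of dimension at most $3M/2+O(\sqrt M)$.*

The encoder has two parts. The first forces two inputs with the same encoding to agree, up to a very small error, on every piecewise affine function on a grid. A point that is alone in its cell must then lie at a special position. The second part detects those positions, which limits the number of occupied cells. That limit in turn allows the first part to work on a slightly finer grid. We formulate this induction as a lemma.

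**Grids.** Put $\tau=\sqrt2-1$. To *split* a closed interval is to cut it at relative position $\tau$. Let $\mathcal G_0=\{[0,1]\}$, and obtain $\mathcal G_{\ell+1}$ by splitting every cell of $\mathcal G_\ell$.

Performing these splits one at a time, from left to right within each level, gives partitions $\mathcal P_0,\mathcal P_1,\dots$. Let $\ell(n)$ be the largest $\ell$ such that $\mathcal P_n$ refines $\mathcal G_\ell$. Then $\mathcal P_n$ consists of cells of $\mathcal G_{\ell(n)+1}$ followed by cells of $\mathcal G_{\ell(n)}$.

**Placements.** Let $|X|=m>m'=|Y|$. A *placement* on $\mathcal P_n$ consists of $X$, $Y$, and an assignment of each of their $m+m'$ points to a closed cell containing it. A cell is *occupied* if at least one point is assigned to it, and a *single* if exactly one is.

Give the points of $X$ weight $w=1/m$ and those of $Y$ weight $w=-1/m'$. Let $z\in[0,1]$ denote the relative position of a point in its cell. Let $i_I$ and $j_I$ count the points of $X$ and of $Y$ assigned to the cell $I$ or to earlier cells, and let $s_I$ be their total weight. Direct integration gives

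$$\frac1{|I|}\int_Ig=s_I-\sum_{\text{points in }I}wz.$$

The placement is *balanced* if $\int_I g=0$ for every cell, that is, if

$$\sum_{\text{points in }I}wz=s_I\qquad(I\in\mathcal P_n). \tag{3}$$

This condition is unchanged when all weights are multiplied by a positive constant. With $K=\gcd(m,m')$,

$$s_I=0\iff(i_I,j_I)=\tfrac kK(m,m')\ \text{ for some }k\in\{0,\dots,K\}. \tag{4}$$

**Lemma 4.2 (Refinement).** *Let $A\ge M$ and $L,r\ge1$ be integers. For each $\ell\ge0$, let $D_\ell:[0,1]\to\mathbb R^L$ be continuous and affine on each cell of $\mathcal G_{\ell+r}$. Suppose that, for all $n$ and all $m>m'$ in $S$, every balanced placement on $\mathcal P_n$ with $\langle D_{\ell(n)}\rangle=0$ occupies fewer than $A$ cells. Then there is a Lipschitz separating encoder of dimension $A+rL$.*

*Proof.* For two inputs, put $e_n=\sum_{I\in\mathcal P_n}|\int_Ig|$. Write $\|h\|=\sup|h|+\operatorname{Lip}(h)$. By (2), $|\langle h\rangle|\le\|h\|$. If $h$ is affine on the cells of $\mathcal P_n$, then also $|\langle h\rangle|\le\|h\|e_n$.

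*Step 1: tolerances.* We claim that there are positive numbers $\eta_n\to0$ such that, for any two inputs,

$$e_n\le\eta_n\ \text{ and }\ |\langle D_{\ell(n)}\rangle|\le\eta_n\quad\Longrightarrow\quad\Big(\int_Ig\Big)_{I\in\mathcal P_{n+1}}\text{ has at most }A-1\text{ sign changes.} \tag{5}$$

For equal sizes the conclusion always holds, by Lemma 2.7.

For unequal sizes, there are finitely many assignments that occupy at least $A$ cells of $\mathcal P_n$. For each of them the positions range over a compact set. On that set $e_n+|\langle D_{\ell(n)}\rangle|$ is continuous, and it is positive by hypothesis. So if $\eta_n$ is small enough, the assumptions in (5) force fewer than $A$ occupied cells.

Require also $\eta_n<M^{-2}\min_{I\in\mathcal P_n}|I|$. Inside an unoccupied cell, $g$ is a constant integer multiple of $1/(mm')$, so it must be zero. Only one cell is split in passing to $\mathcal P_{n+1}$. Thus at most $A$ cells of $\mathcal P_{n+1}$ have a nonzero integral, which proves (5).

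*Step 2: the detecting coordinates.* Choose $\alpha_0,\alpha_1,\dots>0$ recursively so that

$$\alpha_k\|D_k\|\le2^{-k-1}\min\big(\{1\}\cup\{\alpha_{\ell(n)}\eta_n:\ell(n)<k\}\big).$$

For $j=0,\dots,r-1$, define the Lipschitz map

$$\chi_j=\sum_{k\equiv j\ (\mathrm{mod}\ r)}\alpha_kD_k.$$

Suppose that every $\langle\chi_j\rangle$ vanishes, and let $\ell=\ell(n)$. In the series containing $D_\ell$, the earlier terms have $k\le\ell-r$, so they are affine on the cells of $\mathcal P_n$. Bounding the earlier and later terms separately gives

$$\alpha_\ell|\langle D_\ell\rangle|\le e_n+\tfrac12\alpha_\ell\eta_n.$$

Put $\gamma_n=\min(\eta_n,\alpha_{\ell(n)}\eta_n/2)$. Then $e_n\le\gamma_n$ implies both assumptions in (5).

*Step 3: the moment coordinates.* Let $t_k$ be the cut that creates $\mathcal P_k$. For numbers $0<\varepsilon_k\le2^{-k}$ to be chosen, put

$$u_n=\sum_{k=1}^n\varepsilon_k\mathbf 1_{(t_k,1]},\qquad u=\lim_n u_n,\qquad\phi_q(x)=\int_0^xu(t)^q\,dt\quad(0\le q<A),$$

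with $u^0=1$. Each $\phi_q$ is Lipschitz, since $0\le u\le1$. The function $u_n$ has a constant value $u_n(I)$ inside each cell $I$ of $\mathcal P_n$, and these values increase strictly from left to right.

Let $(c_I)_{I\in\mathcal P_n}$ be a nonzero vector with at most $A-1$ sign changes. Some polynomial $p$ of degree less than $A$ satisfies $p(u_n(I))c_I>0$ whenever $c_I\ne0$: place one root at each sign change. Hence the sums $\sum_Ic_Iu_n(I)^q$, for $q<A$, do not all vanish. The vectors with at most $A-1$ sign changes form a closed cone, so compactness gives $\kappa_n>0$ such that on this cone

$$\max_{q<A}\Big|\sum_Ic_Iu_n(I)^q\Big|\ge\kappa_n\sum_I|c_I|.$$

The constant $\kappa_n$ depends only on $\varepsilon_1,\dots,\varepsilon_n$. We may therefore choose recursively

$$\varepsilon_k=2^{-k}\min\big(\{1\}\cup\{\kappa_n\gamma_n/A:n<k\}\big).$$

Suppose that every $\langle\phi_q\rangle$ vanishes, and that the cell integrals of $g$ on $\mathcal P_n$ have at most $A-1$ sign changes. Then

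$$\kappa_ne_n\le\max_{q<A}\Big|\int_0^1(u_n^q-u^q)g\Big|\le A\sum_{k>n}\varepsilon_k\le\kappa_n\gamma_n.$$

*Step 4: induction.* The encoder consists of all the $\phi_q$ and $\chi_j$. Suppose that it has the same mean on two inputs.

There are no sign changes on $\mathcal P_0$. If there are at most $A-1$ on $\mathcal P_n$, Step 3 gives $e_n\le\gamma_n$. Step 2 and (5) then give at most $A-1$ on $\mathcal P_{n+1}$. Hence $e_n\le\gamma_n$ for all $n$.

The sequence $e_n$ is nondecreasing and $\gamma_n\to0$, so every cell integral is zero. The mesh tends to zero, so $g=0$. ∎

We now choose the maps $D_\ell$.

*Proof of Theorem 4.1.* Assume $M\ge2$. Let $F$ be the set of fractions in $(0,1)$ with denominator at most $M$. For $x\in F$, let $P(x)$ be the largest prime factor of its reduced denominator. Consider the following functions on $F$:

- for each prime $p\le\sqrt M$, the indicator of $P(x)=p$;
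- for each $i\in\{0,\dots,\lfloor\log_2M\rfloor\}$, the function equal to $0$ if $P(x)\le\sqrt M$, and otherwise to $+1$ or $-1$ according to the $i$-th binary digit of $P(x)$.

By Chebyshev's bound on the number of primes, there are $L=O(\sqrt M/\log M)$ such functions. For any coprime $a,b\le M$, some linear combination $h$ of them satisfies

$$|h|\le1,\qquad h(j/a)=1\quad(0<j<a),\qquad h(j/b)=-1\quad(0<j<b). \tag{6}$$

To see this, note that $P(j/a)$ divides $a$ and $P(j/b)$ divides $b$. Give coefficient $+1$ to the small primes dividing $a$, and $-1$ to those dividing $b$. Each of $a,b$ has at most one prime factor above $\sqrt M$. If both have one, add a digit function on which these two primes differ, with the appropriate sign. Otherwise any digit function, suitably signed, will do.

*The maps $D_\ell$.* Given $h:F\to\mathbb R$, prescribe

$$\psi_h(x)=\psi_h(\tau x)=\psi_h(\tau+(1-\tau)x)=h(x)\quad(x\in F),\qquad\psi_h(0)=\psi_h(\tau)=\psi_h(1)=0.$$

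The points marked in this way are distinct, because $\tau$ is irrational. The difference of two of them has the form $(p+p'\sqrt2)/d$, with integers $1\le d\le M^2$, $|p|\le2d$ and $|p'|\le d$. Since $|p^2-2p'^2|\ge1$, their distance is at least $1/(4M^4)$.

Choose $r=O(\log M)$ with $(1-\tau)^r<1/(8M^4)$. The cells of $\mathcal G_r$ have length at most $(1-\tau)^r$. Give each grid point within that distance of a marked point the value prescribed there. Give all other grid points the value zero, and interpolate linearly. This defines $\psi_h$ on $[0,1]$ with the prescribed values. It depends linearly on $h$, and $\sup|\psi_h|\le\max|h|$.

The coordinates of $D_\ell$ are obtained by placing a rescaled copy of $\psi_h$ on every cell of $\mathcal G_\ell$, for each of the $L$ functions above. Thus $D_\ell$ is continuous and affine on the cells of $\mathcal G_{\ell+r}$. If $\ell(n)=\ell$, then in *every* cell of $\mathcal P_n$ the coordinate belonging to $h$ equals $h(z)$ at each relative position $z\in F$, and vanishes at both endpoints.

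*Counting occupied cells.* Consider a balanced placement with $\langle D_{\ell(n)}\rangle=0$. Write $m=Kb$ and $m'=Ka$, with $a<b$ coprime. Rescale the weights to $+a$ on $X$ and $-b$ on $Y$. Every $s_I$ is then an integer, and the total absolute weight is $2am$.

Call a single *outer* if its point has $z\in\{0,1\}$, and *inner* otherwise. Let their numbers be $n_{\rm out}$ and $n_{\rm in}$. By (3), the running total of the weights is zero just after or just before an outer single. By (4), each alternative occurs for at most $K$ occupied cells. So $n_{\rm out}\le2K$.

By (3), an inner single has $z=j/a$ if its point belongs to $X$, and $z=j/b$ if it belongs to $Y$, for some integer $j$. Take the linear combination of the equations $\langle D_{\ell(n)}\rangle=0$ given by (6). In this combination, the point of an inner single contributes $|w|$, the point of an outer single contributes $0$, and every other point contributes at least $-|w|$.

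Let $W\ge an_{\rm in}$ be the absolute weight of the inner singles. It follows that

$$0\ge W-(2am-W-an_{\rm out}),\qquad\text{and so}\qquad 2n_{\rm in}+n_{\rm out}\le2m.$$

Every occupied cell other than a single holds at least two points. The number of occupied cells is therefore at most

$$\frac{m+m'+n_{\rm in}+n_{\rm out}}2\le\frac{2m+m'+K}2\le\frac{3m}2,$$

where the last step uses $m'+K\le m$. Lemma 4.2 applies with $A=\lfloor3M/2\rfloor+1$ and $rL=O(\sqrt M)$. ∎

When the sizes are close together, a different choice of $D_\ell$ forces almost two points into an average occupied cell.

**Theorem 4.3 (Nearly equal sizes).** *Let $1\le\Delta<M$ be an integer, and let $S\subseteq\{M-\Delta,\dots,M\}$. There is a Lipschitz separating encoder of dimension at most*

$$M+C\,M^{4/5}\Delta^{1/5}\log(2M/\Delta),$$

*where $C$ is an absolute constant.*

Suppose that $\Delta=o(M)$ and $|S|\ge2$. The least dimension is then $(1+o(1))M$ for continuous encoders, and $(2-o(1))M$ for somewhere smooth ones.

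**Corollary 4.4 (Approximation by networks).** *At the latent dimensions of Theorems 4.1 and 4.3, every admissible function is a uniform limit of models (1) in which $\phi$ and $\rho$ are finite ReLU networks. For every $S$, this fails at every latent dimension below $M$, even with arbitrary continuous $\phi$ and $\rho$.*

### 4.1 Discussion

Universality of a pooling architecture is usually proved by exhibiting an injective polynomial or analytic encoding. For averaging over sizes $M-1$ and $M$, every proof of this kind needs $2M-2$ dimensions. Corollary 4.4 shows that this overestimates the dimension needed for approximation by a factor tending to two.

For model design, the simplest remedy is to give the decoder the set size. It can then recover the sum, and $M$ averaged coordinates suffice. Theorem 3.1 shows that this one integer is worth $M-2$ smooth coordinates.

Our encoders use rapidly decreasing coefficients, and we make no claim about their numerical stability or learnability. The saving in Theorem 4.1 also requires fairly large sets. For $M=10^4$, the proof gives $r=73$, $L=39$ and dimension $17{,}848$, against the smooth minimum of $19{,}998$.

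### 4.2 Illustrative Example

Let $S=\{2,3\}$. Working on $[-1,1]$ for convenience, consider

$$X=\{-\tfrac{\sqrt3}2,\,0,\,\tfrac{\sqrt3}2\},\qquad Y=\{-\tfrac1{\sqrt2},\,\tfrac1{\sqrt2}\}.$$

On both sets the mean of $(x,x^2,x^3)$ is $(0,\frac12,0)$. So three moments cannot recover the maximum, although three power sums determine a set of three elements. This is the coincidence behind Theorem 3.1.

For the mechanism of Theorem 4.1, divide $[0,1]$ into three equal cells and take

$$X=\{0,\tfrac12,1\},\qquad Y=\{\tfrac19,\tfrac89\}.$$

The function $6g$ takes the successive values $2,-1,1,-2$, and has integral zero on each cell. Every continuous encoder that is affine on these cells therefore confuses $X$ with $Y$. However, the interior point of $X$ lies at relative position $1/2$, and the points of $Y$ lie at relative positions $1/3$ and $2/3$. A coordinate that is positive at halves, negative at thirds and zero at cell endpoints separates the sets, since all three points contribute with the same sign.

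## 5 Related Work

The closest work is that of Wagstaff et al. (2019; 2022), whose theorem on variable set size prompted our question. Xu et al. (2019) observe that averaging retains the distribution of a multiset but loses its size. Corso et al. (2020) prove a lower bound of $M$ for continuous aggregators at fixed size, and reintroduce the size through degree scalers. Bueno and Hylton (2021) study approximation by averaging when the latent dimension is unrestricted.

The sufficiency half of Theorem 3.1 is an instance of classical moment theory (Karlin and Studden, 1966). It is known that $2M-1$ moments identify a probability measure with at most $M$ atoms, and that $M$ moments identify a uniform measure on a known number $M$ of atoms; see Hundrieser et al. (2025). Amir et al. (2023) obtain injective analytic encodings of multisets and atomic measures, with dimensions optimal up to a factor of about two. They also show that encoders with finitely many affine pieces are never injective. Syed et al. (2026) prove lower bounds for vector-valued elements at fixed size. For our problem these results leave a gap between $M$ and about $2M$. To our knowledge, the lower bound for arbitrary somewhere smooth encoders and the constructions below it are new.

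Two ideas in Appendix B.2 have precedents elsewhere. Stromquist and Woodall (1985), and Goldberg and Li (2022), show that dividing several measures in a ratio with large or infinite denominator can require almost two cuts per measure. Our bound of almost two points per cell is an analogue. The sawtooth inequality we use is a continuous form of the fractional cut of Gomory (1958).

A similar contrast in regularity occurs in Kolmogorov's superposition theorem. Its inner functions can be Lipschitz (Fridman, 1967) but cannot be continuously differentiable (Vitushkin and Henkin, 1967). Successive perturbation on finer grids is a standard technique in that literature.

## 6 Conclusions

Averaging and summation need different latent dimensions as soon as two sufficiently close set sizes are possible. For smooth encoders the dimension is exactly $\max(M,2M')$. Lipschitz encoders remove asymptotically all of the excess over $M$ when the sizes are nearly equal, and at least half of it when all sizes up to $M$ occur.

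We have not determined the optimal dimension for continuous encoders in the latter case. It lies between $M$ and $3M/2+O(\sqrt M)$. It would also be useful to know how many derivatives are needed to force the bound of Theorem 3.1.

## A Mathematical Remarks

### A.1 Continuity of the Decoder

Let $\phi$ be separating and let $f$ be admissible. The mean of $\phi$ is a continuous map from the compact space $\bigsqcup_{m\in S}[0,1]^m$ to $\mathbb R^N$, so it is a quotient map onto its image. The function $f$ is constant on its fibres, and therefore induces a continuous function on that compact image. Tietze's theorem extends this function to a continuous decoder on $\mathbb R^N$.

### A.2 Finite Networks Are Somewhere Smooth

Suppose that each activation function is $C^\infty$ away from finitely many points. If the input of a neuron is smooth on an interval, then either it is constant there, or it avoids those points on some subinterval. In both cases the output is smooth on a subinterval. Treating the neurons in order gives an interval on which the whole network is smooth.

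## B Proofs of Theorems

### B.1 Theorem 3.1

*Sufficiency.* Suppose that $\mu_X\ne\mu_Y$. By Lemma 2.7, the nonzero step function $g$ has at most $N_S-1$ sign changes. So there is a nonzero polynomial $p$ of degree at most $N_S-1$ with $pg\ge0$, and then $\int pg>0$. By (2), a primitive of $p$ has different means on $X$ and $Y$. This primitive has degree at most $N_S$.

*Necessity, Step 1: a coincidence for monomials.* Let $T_m$ be the Chebyshev polynomial defined by $T_m(\cos\theta)=\cos m\theta$. By the Gauss–Chebyshev quadrature formula, the mean of a polynomial $p$ of degree less than $2m$ over the $m$ zeros of $T_m$ equals $\pi^{-1}\int_0^\pi p(\cos\theta)\,d\theta$.

If $N<2M'$, let $\mathbf a$ and $\mathbf b$ list the zeros of $T_M$ and $T_{M'}$. Their maxima are $\cos(\pi/2M)$ and $\cos(\pi/2M')$.

Otherwise $N<M$. Let $\mathbf a$ and $\mathbf b$ list the zeros of $T_M-\frac12$ and $T_M+\frac12$. These are disjoint sets of $M$ distinct real numbers. By Newton's identities, their first $M-1$ power sums agree.

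In either case, each list has distinct entries, the maxima differ, and the means agree on all polynomials of degree at most $N$. The two lists together contain at least $N+2$ distinct numbers, since otherwise interpolation would show that their empirical measures are equal.

*Step 2: a local form for the encoder.* Let $\phi$ be $C^N$ on the open interval $J$. If $\phi$ is constant there, place a scaled copy of the two lists in $J$, and we are done. Otherwise let $n\le N$ be the largest integer such that $\phi'(x_0),\dots,\phi^{(n)}(x_0)$ are linearly independent at some $x_0\in J$. Let $V$ be their span.

Near $x_0$, the curve $\phi$ lies in $\phi(x_0)+V$. This is clear if $n=N$. If $n<N$, then by maximality $\phi^{(n+1)}$ is, near $x_0$, a linear combination of $\phi',\dots,\phi^{(n)}$ with continuous coefficients. For a linear functional $\Lambda$ vanishing on $V$, the function $\Lambda\phi'$ therefore solves a linear differential equation of order $n$ with zero initial data. So it vanishes near $x_0$.

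We may thus write

$$\phi(x_0+t)=\phi(x_0)+\sum_{q=1}^np_q(t)\frac{\phi^{(q)}(x_0)}{q!},$$

and Taylor's theorem gives $p_q(t)=t^q+o(|t|^n)$.

*Step 3: persistence.* For small $h>0$, and lists $\mathbf x,\mathbf y$ of the same lengths as $\mathbf a,\mathbf b$, define $G_h(\mathbf x,\mathbf y)\in\mathbb R^n$ by

$$G_h(\mathbf x,\mathbf y)_q=h^{-q}\left[\frac{\sum_i\omega(x_0+hx_i)\,p_q(hx_i)}{\sum_i\omega(x_0+hx_i)}-\frac{\sum_j\omega(x_0+hy_j)\,p_q(hy_j)}{\sum_j\omega(x_0+hy_j)}\right].$$

As $h\to0$, this map converges uniformly on bounded sets to the map $G_0$ whose $q$-th coordinate is the difference of the ordinary $q$-th moments. By Step 1, $G_0(\mathbf a,\mathbf b)=0$.

Select $n$ entries of $(\mathbf a,\mathbf b)$ with distinct values, and fix all the others. The Jacobian of $G_0$ in the selected variables is a Vandermonde matrix, up to nonzero factors in its rows and columns. So $G_0$ has Brouwer degree $\pm1$ at zero on every sufficiently small ball about the selected values. Choose the ball so small that each list keeps distinct entries and the maxima stay different.

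For small $h$, the map $G_h$ has the same degree, and hence a zero $(\mathbf x,\mathbf y)$ in the ball. The sets $X=x_0+h\mathbf x$ and $Y=x_0+h\mathbf y$ have the required properties. ∎

### B.2 Theorem 4.3

Put $Q=\lfloor(M/\Delta)^{1/5}\rfloor$. If $Q<10$, the polynomial encoder of Theorem 3.1 suffices, provided $C$ is large enough. Assume $Q\ge10$, and put

$$\beta=Q^{-2},\qquad B=\lfloor Q^2/4\rfloor.$$

Write $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer.

*Step 1: a sawtooth inequality.* Let $\psi$ be the continuous $1$-periodic function that equals $1-2t$ on $[\beta,1-\beta]$ and is linear on $[-\beta,\beta]$. It is odd, satisfies $|\psi|\le1$, and has Lipschitz constant at most $Q^2$. We claim that

$$t_1+\dots+t_p\equiv\theta\pmod1,\quad\beta\le\theta<1\qquad\Longrightarrow\qquad\sum_j\big(1+\psi(t_j)\big)\ge2(1-\theta). \tag{7}$$

Take each $t_j$ in $(0,1]$, and call it small if $t_j<\beta$. All terms of the sum are nonnegative. A small $t_j$ contributes at least $1$, so the claim holds if two of them are small.

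Otherwise let $t_*$ be the small one, with $t_*=0$ if there is none. Every other $t_j$ contributes at least $2(1-t_j)$. The sum of these numbers $1-t_j$ is nonnegative and congruent to $t_*-\theta\in(-1,0)$. It is therefore at least $1+t_*-\theta$, which proves (7).

*Step 2: the maps $D_\ell$.* Choose $r=O(\log Q)$ with $(1-\tau)^{r-1}\le Q^{-4}$. For $1\le k\le Q$, let $\psi_k$ be the piecewise linear interpolant of $z\mapsto\psi(kz)$ on $\mathcal G_{r-1}$. Then

$$\psi_k(0)=\psi_k(1)=0,\qquad|\psi_k(z)-\psi(kz)|\le1/Q.$$

Group the cells of $\mathcal G_\ell$ into consecutive *blocks* $J_1,J_2,\dots$ of $B$ cells, the last possibly shorter. For a block $J$ and $\iota\in\{\ell,\ell+1\}$, let $\psi_{J,k,\iota}$ be a rescaled copy of $\psi_k$ on each cell of $\mathcal G_\iota$ inside $J$, and zero elsewhere.

Put $V=\lceil2M/B\rceil+2\Delta$. The coordinates of $D_\ell$ are

$$\sum_tt^q\,\psi_{J_t,k,\iota}\qquad(0\le q<V,\quad1\le k\le Q,\quad\iota\in\{\ell,\ell+1\}).$$

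They are continuous and affine on the cells of $\mathcal G_{\ell+r}$. Since $1\le\Delta\le M/Q^5$, their number is $L=2QV=O(M/Q)$.

Consider a balanced placement on $\mathcal P_n$ with $\langle D_\ell\rangle=0$, where $\ell=\ell(n)$. An unoccupied cell has $s_I=0$ by (3). So by (4), the occupied cells form at most $K\le m-m'\le\Delta$ runs of consecutive cells. A run of $c$ cells has cells in at most $c/B+2$ blocks. Hence at most $V$ blocks contain an occupied cell.

For every other block, $\langle\psi_{J,k,\iota}\rangle=0$. Invertibility of Vandermonde matrices now gives

$$\langle\psi_{J,k,\iota}\rangle=0\quad\text{for all }J,k,\iota. \tag{8}$$

*Step 3: counting within a block.* Put $d=1-m'/m$, so that $0<d\le Q^{-5}$. Rescale the weights to $1-d$ on $X$ and $-1$ on $Y$. Let $\sigma=\pm1$ denote the sign of a point's weight. Then $s_I=(1-d)i_I-j_I$.

Suppose that a block $J$ has $p_J$ assigned points and $c_J$ occupied cells. Always $c_J\le\min(p_J,2B)$. At most one block contains both split and unsplit cells of $\mathcal G_\ell$, and we set it aside. If $p_J\ge4B$, then $2c_J\le p_J$. It remains to treat the other blocks with $p_J<4B$.

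Let $i(J)$ be the number of points of $X$ assigned to earlier blocks. For a cell $I$ in $J$, equation (3) gives

$$\sum_{\text{points in }I}\sigma z\equiv-d\,i_I+d\sum_{\text{points of }X\text{ in }I}z\pmod1. \tag{9}$$

The right-hand side differs from $-d\,i(J)$ by at most $dp_J\le Q^{-3}$.

Call $J$ *good* if $\|kd\,i(J)\|_{\mathbb T}\ge2\beta$ for all $1\le k\le Q$, and *bad* otherwise. By Dirichlet's approximation theorem, some $1\le k\le Q$ satisfies $\|kd\,i(J)\|_{\mathbb T}\le1/Q$. So for a good block there is an integer $k$, with $1\le|k|\le Q$, such that $-kd\,i(J)$ lies in $[2\beta,1/Q]$ modulo $1$.

By (9), the sum of $k\sigma z$ over each occupied cell of this block lies in $[\beta,2/Q]$ modulo $1$. Apply (7) to each such cell, and use the oddness of $\psi$:

$$p_J+\sum_{\text{points in }J}\sigma\psi(kz)\ge(2-4/Q)\,c_J.$$

Now use (8) with the grid $\mathcal G_\iota$ that agrees with $\mathcal P_n$ on $J$. It says that the sum of $w\psi_{|k|}(z)$ over the points in $J$ is zero. The sum in the last display therefore has absolute value at most $(1/Q+d)p_J\le2p_J/Q$. Since $c_J\le p_J$, every good block satisfies

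$$2c_J\le(1+6/Q)\,p_J. \tag{10}$$

*Step 4: bad blocks.* In any block, $2c_J$ is at most $p_J$ plus the number of singles. A single $I$ in a bad block satisfies $\|kd\,i_I\|_{\mathbb T}<3\beta$ for some $1\le k\le Q$.

Fix $k$. As $i$ runs over $0,\dots,m$, the numbers $kdi$ run through $[0,k(m-m')]$ with spacing $kd\le\beta$. Since $dm=m-m'$, the number of them within distance $3\beta$ of an integer is at most

$$\big(k(m-m')+1\big)\Big(\frac{6\beta}{kd}+1\Big)\le2k(m-m')\cdot\frac{7\beta}{kd}=14\beta m.$$

Summing over $k$, at most $14M/Q$ values of $i_I$ can occur.

Each value $i$ belongs to at most three singles. At most one of them holds a point of $X$. A single holding a point of $Y$ has $(1-d)i-j_I\in[-1,0]$ by (3), which leaves at most two values of $j_I$. So the bad blocks contain at most $42M/Q$ singles in total.

*Step 5: conclusion.* There are at most $2M$ points. Adding the bounds for all blocks, including the one set aside, shows that the number of occupied cells is at most

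$$M(1+6/Q)+21M/Q+2B\le M+28M/Q.$$

Lemma 4.2 applies with $A=\lfloor M+28M/Q\rfloor+1$. It gives a Lipschitz separating encoder of dimension $A+rL=M+O(M\log Q/Q)$, which is the stated bound. ∎

### B.3 Corollary 4.4

By Appendix A.1, an admissible $f$ has a representation (1) with our encoder $\phi$ and a continuous $\rho$. The decoder is uniformly continuous on a compact neighbourhood of the convex hull of $\phi([0,1])$. Finite ReLU networks are uniformly dense in the continuous functions on any compact subset of a Euclidean space (Leshno et al., 1993). Replace $\rho$ on this neighbourhood, and $\phi$ on $[0,1]$, by sufficiently close networks. The resulting models approximate $f$ uniformly.

For the lower bound, take the function supplied by Theorem 2.6. It defines a continuous function on the compact set of empirical measures of size $M$, with the weak topology. By Tietze's theorem it extends continuously to all probability measures on $[0,1]$, and hence to an admissible function. On inputs of size $M$, every mean-decomposition is a sum-decomposition of the same dimension. So this function cannot be uniformly approximated when $N<M$. ∎
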